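# Coflow Scheduling with Correlated and Heavy-Tailed Flows: Optimal Delay up to a Load Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coflow is a set of parallel flows that finishes only when its last flow does. We ask how small coflow-level delay can be in an $N\times N$ switch when coflows arrive as a Poisson process and their traffic matrices, revealed on arrival, are i.i.d. with an arbitrary law. We first show that an explicit sum built from overflow probabilities bounds the delay of every schedule from below, even one that knows the future. We then give a randomized online policy that knows nothing about the law and whose steady-state delay is bounded above by the same sum. The two bounds match within a factor independent of $N$ and of the law, for all moments at once, provided that the arrival rates being compared differ by a margin. The margin is any fixed factor above 1 for a fork–join system or a switch whose fabric can buffer packets. It is any fixed factor above 2 for an input-queued switch. Finally, we remove the margin for independent flows with uniformly integrable sizes and a fixed arrival rate. In that case, at every load below 1, an input-queued switch can be scheduled with mean delay at most a constant times the optimum plus $O(\log N)$.

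## I. Introduction

A job in a computing cluster alternates between computation and communication, and a communication stage ends only when all of its transfers have ended. The coflow abstraction [2] treats these transfers as one object. Its *coflow-level delay* is the time from its arrival to the delivery of its last packet.

Liang and Modiano [1] began the study of this delay in a large stochastic switch. Their lower bound is the *clearance time*, which is the time a coflow needs when it is alone. For Poisson arrivals and independent light-tailed flow sizes, their Coflow-Aware Batching (CAB) policy has delay $O(\log N)$, matching the largest expected clearance time in that class. They asked for the best scaling under general size distributions, and for the effect of correlation among the flows of a coflow.

Both questions matter in practice, since flow sizes vary widely and the flows of one job are strongly related. Neither is answered by clearance time. Two traffic laws can have the same marginals and clearance time at most 1, yet have optimal delays $\Theta(1)$ and $\Theta(\log N)$ (see Section V).

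In this paper we identify the quantity that does determine the delay. Let $P_o(\lambda,T)$ be the probability that the coflows arriving at rate $\lambda$ during $T$ slots bring more than $T$ packets to some port. The quantity is

$$
\Psi_1(\lambda)=1+\frac1\lambda\sum_{k\ge0}\log\frac{1}{1-P_o(\lambda,2^k)} .
$$

Our contributions are as follows. All of them assume Poisson arrivals and i.i.d. traffic matrices that are revealed on arrival.

- For every law and every $\delta\in(0,1]$, every schedule at arrival rate $(1+\delta)\lambda$ has mean delay $\Omega_\delta(\Psi_1(\lambda))$. The schedule may know all future arrivals.

- We propose the Erlang Filter (EF) policy, whose only parameter is $\delta$. Its steady-state mean delay at rate $\lambda$ is $O_\delta(\Psi_1((1+\delta)\lambda))$ in a buffered switch or a fork–join system, and $O_\delta(\Psi_1(2(1+\delta)\lambda))$ in an input-queued switch. The constants depend on neither $N$ nor the law. With these margins, the same policy is within a constant factor of the offline optimum in every $L^p$ norm of delay.

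- For independent flows with uniformly integrable sizes, fixed $\lambda$ and any load below 1, we determine the optimal mean delay of the input-queued switch with no margin, up to a constant factor and an additive $O(\log N)$. The traffic may be non-uniform and heavy-tailed.

We do not know whether the factor 2 is needed for general correlated traffic in the input-queued switch.

Sections II and III review related work and tools, and Section IV gives the model. Section V proves the lower bound. Section VI presents and analyzes the EF policy. Section VII treats independent flows, and Section VIII concludes.

## II. Related Work

**Coflow-level Optimization.** The closest work is [1]. We borrow from CAB the overflow event and the idea of admitting coflows in order of arrival while they fit. CAB uses one frame length, tuned to light-tailed traffic, whereas we use sliding windows of all dyadic lengths. Varys [3] and Aalo [4] are heuristics based on coflow size. The approximation algorithms in [5]–[7] measure completion times from time zero, so their guarantees do not control delay in a long-running system. Classical bounds for fork–join queues, such as [8], evaluate first-come-first-served service.

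**Packet-level Delay in Switches.** Batching goes back to Neely, Modiano and Cheng [9]. Ameen and Wang [10] recently used several levels of batching to approach the conjectured queue-size scaling under uniform Bernoulli traffic. Chuang, Goel, McKeown and Prabhakar [11] showed that a crossbar with speedup 2 can emulate output queueing. Our Lemma 5 is a version of their theorem.

**Response Time with Many Resources.** Xie, Scully, Righter and Grosof [12] obtain heavy-traffic optimal mean response time in a fixed generalized switch, under resource pooling, independence and boundedness assumptions. For adversarial arrivals, speed $2+\epsilon$ gives a constant competitive ratio when every job is a single flow [13]. For jobs that use many resources simultaneously, a model related to ours, Jäger, Lindermayr and Zondervan [14] show that a constant ratio requires a speed that grows with the number of resources. For adversarial admission control, the known ratios for minimizing rejections are polylogarithmic [15].

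We know of no earlier characterization of optimal coflow-level delay for general laws. We also know of no earlier policy whose delay ratio, even with a load margin, is independent of both $N$ and the law.

## III. Preliminaries

### A. Notation

A *port* is one of the $N$ inputs or $N$ outputs. For a matrix $\mathbf X$ and a port $v$, let $\ell_v(\mathbf X)$ be the corresponding row or column sum. The clearance time is $\tau(\mathbf X)=\max_v\ell_v(\mathbf X)$. A collection of matrices *fits in $T$* if their sum has clearance time at most $T$. Logarithms are natural unless a base is shown.

### B. Mathematical Tools

We use the following standard facts.

**(P1) Loss networks [16], [17].** Let i.i.d. nonnegative integer matrices arrive as a Poisson process of rate $\lambda$. Accept an arrival if it fits in $T$ together with the matrices currently held, and then hold it for time $H$. In steady state, the held collection is distributed as a Poisson$(\lambda H)$ number of independent matrices, conditioned to fit in $T$. An arrival sees this same distribution. This is the insensitive product form for a loss network with $2N$ links of capacity $T$.

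**(P2) Earliest deadline first [18].** A server sends one packet per slot, and packets have integer release times and later integer deadlines. Suppose that for all integers $s<t$, at most $t-s$ packets have release time at least $s$ and deadline at most $t$. Then always serving a released packet with the earliest deadline meets every deadline.

**(P3) Matchings.** By König's theorem, a nonnegative integer matrix $\mathbf X$ is a sum of $\tau(\mathbf X)$ matchings. If each vertex of a finite bipartite multigraph strictly ranks its edges, there is a *stable* matching: every edge outside it has an endpoint matched by an edge that this endpoint prefers [19].

**(P4) Inequalities.** Decreasing events of independent random variables are positively correlated [20]. If $S$ is a sum of independent variables in $[0,b]$, then $\mathbb P[S\ge x]\le(e\,\mathbb E[S]/x)^{x/b}$. A Poisson$(\mu)$ variable is at most $\mu/2$ with probability at most $e^{-\mu/8}$. It exceeds $2\mu$ with probability at most $\min(1/2,e^{-\mu/3})$.

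## IV. System Model

### A. Network Model

Slot $t$ is the interval $[t,t+1)$. In each slot, every input can send one packet and every output can receive one packet. We consider two fabrics.

In the **input-queued switch** (IQ), which is the model of [1], a packet must be received in the slot in which it is sent. The packets sent in a slot therefore form a matching.

In the **buffered switch** (B), a packet that has been sent may be received in the same slot or wait in the fabric for a later one. Port speeds are the same in both models.

Every IQ schedule is also a buffered schedule. If all traffic matrices are diagonal, buffering is of no use, and both models are a **fork–join system** with $N$ servers.

### B. Coflow Abstraction

A coflow is a random matrix $\mathbf X$ of nonnegative integers, where $X_{ij}$ counts its packets from input $i$ to output $j$. Coflows arrive as a Poisson process of rate $\lambda$ on the whole real line, and their matrices are i.i.d. *Until Section VII we assume nothing about the law of $\mathbf X$.* Both the law and $\lambda$ may depend on $N$. The load is $\rho=\lambda\max_v\mathbb E[\ell_v(\mathbf X)]$.

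A coflow $c$ that arrives at time $r_c$ may be served from slot $\lceil r_c\rceil$ on. Its delay $W_c$ runs from $r_c$ to the end of the slot in which its last packet is received. An empty coflow is assigned delay 1, so $W_c\ge1$ always. For $p\ge1$, define

$$
\|W\|_p^p=\limsup_{t\to\infty}\frac1{\lambda t}\,\mathbb E\sum_{c:\,0\le r_c<t}W_c^p .
$$

The expectation includes any randomness used by the scheduler.

Let $D_p^{\rm IQ}(\lambda)$ and $D_p^{\rm B}(\lambda)$ be the infima of $\|W\|_p$ over all schedules for the two switches, including schedules that know the future. Then $D_p^{\rm B}\le D_p^{\rm IQ}$. An *online* policy learns each matrix only when its coflow arrives.

## V. Lower Bounds on Coflow-level Delay

**Definition 1 (Overflow Sum).** Let $P_o(\lambda,T)$ be the probability that a Poisson$(\lambda T)$ number of independent coflows does not fit in $T$. Define

$$
F_\lambda(T)=\log\frac1{1-P_o(\lambda,T)},\qquad
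\Psi_p(\lambda)=\Big(1+\frac1\lambda\sum_{k\ge0}2^{(p-1)k}F_\lambda(2^k)\Big)^{1/p}.
$$

The empty collection fits, so $F_\lambda(T)\le\lambda T$. The sum is reminiscent of Spitzer's identities for the maximum of a random walk [21], although we do not use them.

**Theorem 1.** *For every $N$, every coflow law, $\lambda>0$, $p\ge1$ and $\delta\in(0,1]$,*

$$
\Psi_p(\lambda)\le 9\,\delta^{-1+1/p}\log^2(4/\delta)\;D_p^{\rm B}\big((1+\delta)\lambda\big).
$$

The idea is that if few coflows of a window are late, then a slight random thinning has a fair chance of deleting all of them. The thinned traffic then fits.

Fix any buffered schedule at rate $(1+\delta)\lambda$, and put $L=\log(4/\delta)$. For an integer $T\ge1$, let $H=T/(1+\delta/2)$. Let $R_T(x)$ be the number of coflows that arrive in $[x,x+H)$ and finish after time $x+T$.

**Lemma 1.** *For every real $x$, we have $F_\lambda(T)\le L\,\mathbb E[R_T(x)]$.*

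*Proof.* Consider the coflows that arrive in $[x,x+H)$. Those not counted by $R_T(x)$ are sent and received within $[x,x+T]$, so they fit in $T$.

Delete each coflow of the window with probability $\delta/(2+2\delta)\ge\delta/4$, independently of everything else. The survivors are a Poisson number of independent coflows, with mean $(1+\delta/2)\lambda H=\lambda T$. They fit in $T$ if all $R_T(x)$ late coflows are deleted. By Jensen's inequality,

$$
1-P_o(\lambda,T)\ge\mathbb E\big[(\delta/4)^{R_T(x)}\big]\ge(\delta/4)^{\mathbb E[R_T(x)]}.\qquad\blacksquare
$$

*Proof of Theorem 1.* A coflow with arrival time $r$ and delay $W$ is counted by $R_T(x)$ exactly when $r-H<x\le r$ and $x<r+W-T$. Since $T-H\ge\delta T/3$, these values of $x$ form a set of length at most $\min(T,W)\mathbf 1\{T<3W/\delta\}$.

The powers of two that are at most $W$ sum to at most $2W$. At most $1+\log_2(3/\delta)$ powers of two lie between $W$ and $3W/\delta$. Since $3+\log_2(3/\delta)\le4L$,

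$$
\sum_{T=1,2,4,\dots}T^{p-1}\min(T,W)\,\mathbf 1\{T<3W/\delta\}\le 4L\,(3/\delta)^{p-1}W^p .
$$

Integrate Lemma 1 over $x\in[0,t]$, multiply by $T^{p-1}$, and sum over $T=2^k$ with $k\le K$. This gives

$$
t\sum_{k\le K}2^{(p-1)k}F_\lambda(2^k)\le4L^2(3/\delta)^{p-1}\,\mathbb E\sum_{c:\,0\le r_c<t+2^K}W_c^p .
$$

Divide by $\lambda t$, and let $t\to\infty$ and then $K\to\infty$. The arrival rate is at most $2\lambda$ and $W\ge1$, so

$$
\Psi_p(\lambda)^p\le 9L^2(3/\delta)^{p-1}\|W\|_p^p .
$$

Taking $p$-th roots and the infimum over schedules proves the theorem. $\blacksquare$

**Example.** Let $\mathbf X$ be diagonal, with each diagonal entry equal to 0 or 1 with equal probability. Divide the entries into $n\ge2$ groups, equal within a group and independent across groups. The marginals do not depend on $n$, and $\tau(\mathbf X)\le1$. For fixed $\lambda\in(1,2)$, there is $c>0$ such that

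$$
P_o(\lambda,T)\le ne^{-cT},\qquad 1-P_o(\lambda,T)\le e^{-cT}+\exp(-n2^{-T-1}).
$$

The second bound holds because, if more than $T$ coflows arrive, each group is used by all of the first $T+1$ with probability $2^{-T-1}$. Hence $\Psi_1(\lambda)=\Theta(\log n)$. By Theorem 1 and Theorem 2 below, the optimal mean delay is $\Theta(\log n)$.

## VI. Coflow-Aware Scheduling

We now give a policy that matches Theorem 1. It simulates one loss network for each time scale. No coflow is actually lost: a rejection only gives the coflow a later deadline.

### A. Erlang Filter (EF) Policy

---

**Setup.** Fix $\delta\in(0,1]$. Draw $\theta$ once, uniformly from $[1+\delta/2,\,1+\delta]$.

**Procedures.**

1. Offer every arriving coflow to each of the filters $k=0,1,2,\dots$. Filter $k$ accepts the coflow if it fits in $2^k$ together with the coflows that filter $k$ currently holds. The filter then holds it for time $\theta2^k$. The filters do not interact.

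2. The *class* $\kappa$ of the coflow is the least $k$ such that all of the filters $k,k+1,\dots$ accept it. If it arrives at time $r$, its input and output deadlines are
$$
a=\lceil r+\theta2^\kappa\rceil+1,\qquad d=a+\lceil 8\cdot2^\kappa/\delta\rceil .
$$

3. *Buffered switch.* In each slot, every input sends its waiting packet with the smallest $a$. Every output then receives, among its packets in the fabric, the one with the smallest $d$. Ties are broken by a fixed order on packets.

4. *Input-queued switch.* Treat each pair of slots as one slot, and simulate procedures 1–3 on that time scale. A packet is *pending* if it has been sent in the simulation but has not crossed the real switch. In each slot of the pair, transmit a stable matching of pending packets. Inputs prefer the packet sent latest in the simulation. Outputs rank packets as in procedure 3.

---

### B. Performance of the EF Policy

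**Theorem 2.** *Fix any $N$, any coflow law, $\lambda>0$ and $\delta\in(0,1]$. For every $p\ge1$ for which the stated bound is finite, the EF policy has a steady state and satisfies that bound.*

*(a) In the buffered switch, and hence in the fork–join system,*
$$\|W\|_p\le104\,\delta^{-1-1/p}\,\Psi_p\big((1+\delta)\lambda\big).$$

*(b) In the input-queued switch,*
$$\|W\|_p\le208\,\delta^{-1-1/p}\,\Psi_p\big(2(1+\delta)\lambda\big).$$

Combining Theorems 1 and 2 gives a comparison with the offline optimum.

**Corollary 1.** *Let $C_\delta=2000\,\delta^{-2}\log^2(4/\delta)$. For every $N$, every coflow law and every $p\ge1$, the EF policy at arrival rate $\lambda$ satisfies*

$$
\|W\|_p\le C_\delta\,D_p^{\rm B}\big((1+\delta)^2\lambda\big)\quad\text{in the buffered switch,}
$$

$$
\|W\|_p\le C_\delta\,D_p^{\rm IQ}\big(2(1+\delta)^2\lambda\big)\quad\text{in the input-queued switch.}
$$

### C. Proof of Theorem 2

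**Step 1: Bound the rejection probabilities.**

Filter $k$ is empty after every gap between arrivals that is longer than $\theta2^k$. Such gaps occur arbitrarily far in the past, so the filter has a unique steady state determined by past arrivals. Let $b_k$ be the probability that it rejects an arrival, averaged over $\theta$.

**Lemma 2.** *We have $\displaystyle b_k\le\frac{2F_{(1+\delta)\lambda}(2^k)}{\delta\lambda2^k}$.*

*Proof.* Let $z_n$ be the probability that $n$ independent coflows fit in $2^k$, and put $Z(\mu)=\sum_ne^{-\mu}\frac{\mu^n}{n!}z_n$. Then

$$
-Z'(\mu)=\sum_{n\ge0}e^{-\mu}\frac{\mu^n}{n!}\,(z_n-z_{n+1}).
$$

This is the probability that a Poisson$(\mu)$ number of coflows fits, but ceases to fit when one more independent coflow is added. By (P1), the rejection probability given $\theta$ is therefore $-Z'(\mu)/Z(\mu)$ at $\mu=\lambda\theta2^k$. Averaging over $\theta$,

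$$
b_k=\frac{2}{\delta\lambda2^k}\int_{(1+\delta/2)\lambda2^k}^{(1+\delta)\lambda2^k}\frac{-Z'(\mu)}{Z(\mu)}\,d\mu
\le\frac{2}{\delta\lambda2^k}\log\frac1{Z((1+\delta)\lambda2^k)} .\qquad\blacksquare
$$

A coflow of class $k+1$ is rejected by filter $k$, and a coflow of infinite class is rejected by infinitely many filters. Hence

$$
\mathbb E[2^{p\kappa}]\le1+\sum_{k\ge0}2^{p(k+1)}b_k\le\frac{4\cdot2^p}{\delta}\,\Psi_p\big((1+\delta)\lambda\big)^p. \tag{1}
$$

The deadlines satisfy

$$
a-r\le4\cdot2^\kappa,\qquad d-r\le13\cdot2^\kappa/\delta. \tag{2}
$$

Suppose the right side of (1) is finite. Then, almost surely, only finitely many coflows have $r<0<d$, and their deadlines do not depend on later arrivals. So, for almost every $\theta$, there is an integer $t$ such that with positive probability all these deadlines are at most $t$ and nothing arrives in $[0,t]$.

By ergodicity, integer times that lie in no interval $[r_c,d_c)$ therefore occur infinitely often in both directions. They split the coflows into finite groups. We run the policy on each group from an empty switch. Steps 2 and 3 show that every deadline is met, so the switch is empty again before the next group begins. This defines the steady state.

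**Step 2: Show that the buffered switch meets every deadline.**

**Lemma 3.** *For every real $t$ and integer $n\ge1$, the coflows with $r\ge t-\theta n$ and $r+\theta2^\kappa\le t$ fit in $n$.*

*Proof.* Write $n=2^{k_1}+2^{k_2}+\cdots$ with $k_1>k_2>\cdots$. Cut $[t-\theta n,t)$, from left to right, into half-open intervals of lengths $\theta2^{k_1},\theta2^{k_2},\dots$.

Consider the interval of length $\theta2^k$. It starts less than $\theta2^{k+1}$ before $t$. Any coflow that arrives in it and has $r+\theta2^\kappa\le t$ therefore has $\kappa\le k$, so filter $k$ accepted it. When the last such coflow is accepted, filter $k$ still holds all the others. Hence they fit in $2^k$. Summing over the intervals proves the lemma. $\blacksquare$

**Lemma 4.** *Under procedure 3, every packet is sent by time $a$ and received by time $d$.*

*Proof.* We check the condition in (P2). Fix integers $s<t$ and put $n=t-s$.

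At an input, a packet has release time $\lceil r\rceil$ and deadline $a$. If $\lceil r\rceil\ge s$ and $a\le t$, then

$$
r>s-1\ge(t-1)-\theta n,\qquad r+\theta2^\kappa\le t-1 .
$$

By Lemma 3 at time $t-1$, the input has at most $n$ such packets. So all input deadlines are met.

At an output, a packet is released in the slot in which it is sent, which begins before $a$. Its deadline is $d$. If its release time is at least $s$ and $d\le t$, then $a\ge s$ and $2^\kappa\le\delta n/8$. By (2),

$$
r\ge a-4\cdot2^\kappa\ge t-(1+\delta/2)n\ge t-\theta n .
$$

Also $r+\theta2^\kappa\le a\le t$. By Lemma 3, the output has at most $n$ such packets. So all output deadlines are met. $\blacksquare$

**Step 3: Pass to the input-queued switch.**

**Lemma 5** (after [11])**.** *Under procedure 4, every packet crosses the real switch no later than the simulated slot in which it is received in the simulation.*

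*Proof.* See Appendix A. $\blacksquare$

**Step 4: Combine the bounds.**

In the buffered switch, Lemma 4 and (2) give $W\le13\cdot2^\kappa/\delta$. By (1),

$$
\|W\|_p\le\frac{26}{\delta}\Big(\frac4\delta\Big)^{1/p}\Psi_p\big((1+\delta)\lambda\big),
$$

which proves (a). In the input-queued switch, the arrival rate per simulated slot is $2\lambda$, and each simulated slot lasts two real slots. Part (b) follows from part (a) at rate $2\lambda$ and Lemma 5. $\blacksquare$

### D. Discussions

**Throughput.** We have $\Psi_1(\lambda)<\infty$ whenever $\rho<1$. Indeed, by the strong law of large numbers, the arrivals in $[2^k,2^{k+1})$ fit in $2^k$ for all but finitely many $k$. These events are independent, so $\sum_kP_o(\lambda,2^k)<\infty$ by the second Borel–Cantelli lemma. Thus EF has finite mean delay in the buffered switch whenever $(1+\delta)\rho<1$, with no moment assumption beyond the first. In the input-queued switch, the corresponding condition is $2(1+\delta)\rho<1$.

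**Need for a margin.** For $N=1$, single-packet coflows and $\lambda=1-\epsilon$, the optimal mean delay is $\Theta(1/\epsilon)$, while $\Psi_1(\lambda)=O(\log(1/\epsilon))$. So the constant in Theorem 2(a) must grow as $\delta\to0$.

**Starting from an empty switch.** Suppose the buffered switch starts empty at time 0. A filter can reject only if its capacity is below the clearance time of all arrivals so far, so each class is computed from finitely many filters.

If $\theta\rho<1$, only finitely many coflows receive a class different from their steady-state class. By the strong law, for all large $k$ both versions of filter $k$ accept everything in $[0,\theta2^k]$, and they agree from then on. Each remaining filter agrees with its steady-state version after the first long gap.

## VII. Independent Flows at Every Load

We now return to the independence assumption of [1], without assuming light tails, and remove the margin in the input-queued switch. Let $\mathbf X^{>B}$ be the matrix with entries $X_{ij}\mathbf 1\{X_{ij}>B\}$. For independent copies $\mathbf X_1,\mathbf X_2,\dots$ of $\mathbf X$, define

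$$
n_t=\lfloor\lambda t/4\rfloor,\qquad q(t)=\sum_v\mathbb P\big[\ell_v(\mathbf X_1+\dots+\mathbf X_{n_t})>t\big],\qquad \Xi=\sum_{k\ge0}\min\big(2^k,q(2^k)\big).
$$

**Theorem 3.** *Fix $\lambda,\beta>0$ with $\lambda\beta<1$, and a function $u$ with $u(B)\to0$ as $B\to\infty$. Let $N\ge2$. Suppose that the entries of $\mathbf X$ are independent and that, for all $v$ and $B$,*

$$
\mathbb E[\ell_v(\mathbf X)]\le\beta,\qquad \mathbb E[\ell_v(\mathbf X^{>B})]\le u(B).
$$

*Then $D_1^{\rm IQ}(\lambda)=\Omega(\Xi)$. Moreover, an online policy for the input-queued switch, depending only on $N,\lambda,\beta,u$, has steady-state mean delay*

$$
O(\Xi+\log N)=O\big(D_1^{\rm IQ}(\lambda)+\log N\big).
$$

*The implied constants depend only on $\lambda,\beta,u$.*

The uniform integrability condition involving $u$ holds, for example, if the port loads have a bounded moment of some order above 1. In the proof, $c$ and $C$ denote positive constants that depend only on $\lambda,\beta,u$.

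### A. The Policy

Put $\epsilon=1-\lambda\beta$, $m=\lceil8/\epsilon\rceil$ and $g=32m$. Choose $B\ge1$ with $\lambda u(B)\le1/(8g)$. Split each coflow into its *large part* $\mathbf X^{>B}$ and its *small part* $\mathbf X-\mathbf X^{>B}$. Group the slots into rounds of length $m$.

Two slots of each round serve the large parts. They run procedure 4 of EF with $\delta=1$, with one round as one simulated slot.

The other $m-2$ slots serve the small parts by batching, in the manner of [9]. A frame consists of $f$ rounds, where $f=O(\log N)$ is chosen below. At the end of a frame, the small parts that arrived in it are decomposed into matchings by (P3). These matchings join a first-in-first-out queue.

### B. Proof of Theorem 3

**Step 1: Prove the lower bound.**

Let $t\ge16/\lambda$, and consider a Poisson$(\lambda t/2)$ number of coflows. By (P4), there are at least $n_t$ of them with probability at least $1-e^{-\lambda t/16}$.

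Loads at different inputs are independent, and so are loads at different outputs. One of the two sides contributes at least half of $q(t)$. So $n_t$ coflows fit in $t$ with probability at most $e^{-q(t)/2}$, and

$$
P_o(\lambda/2,t)\ge(1-e^{-\lambda t/16})(1-e^{-q(t)/2}).
$$

Put $x=\min(\lambda t/16,\,q(t)/2)$. If $x\ge2\log2$, then $F_{\lambda/2}(t)\ge x-\log2\ge x/2$. Otherwise,

$$
F_{\lambda/2}(t)\ge P_o(\lambda/2,t)\ge(1-e^{-1})(1-e^{-x})\ge x/3 .
$$

The terms of $\Xi$ with $2^k<16/\lambda$ sum to at most $32/\lambda$. Hence $\Xi\le C\Psi_1(\lambda/2)$. Theorem 1 with $\delta=1$ now gives $\Xi\le CD_1^{\rm IQ}(\lambda)$.

**Step 2: Bound the delay of the small parts.**

For $\alpha>0$ and $0\le x\le B$, we have $e^{\alpha x}\le1+x(e^{\alpha B}-1)/B$. By independence,

$$
\mathbb E\big[e^{\alpha\ell_v(\mathbf X-\mathbf X^{>B})}\big]\le\phi(\alpha):=\exp\big(\beta(e^{\alpha B}-1)/B\big).
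$$

Since $\phi'(0)=\beta$, we can choose $\alpha>0$ with $\lambda(\phi(\alpha)-1)\le\alpha(1-3\epsilon/4)$.

Let $\xi$ be the clearance time of one frame's batch minus the $(m-2)f$ slots available per frame. Since $m-2\ge m(1-\epsilon/4)$, summing the compound Poisson moment generating functions over the ports gives

$$
\mathbb E[e^{\alpha\xi}]\le2Ne^{-\alpha\epsilon mf/2}\le\tfrac12\qquad\text{for } f=\Big\lceil\frac{2\log(4N)}{\alpha\epsilon m}\Big\rceil .
$$

The steady-state backlog of matchings that a new batch finds is distributed as $V=\sup_{j\ge0}(\xi_1+\dots+\xi_j)$, where the $\xi_i$ are independent copies of $\xi$. Thus $\mathbb E[e^{\alpha V}]\le\sum_{j\ge0}2^{-j}=2$.

Because arrivals are Poisson, the batch containing a tagged coflow consists of its own small part and an independent ordinary batch. By the bounds above and Jensen's inequality, each has expected clearance time $O(\log N)$. The tagged small part waits for the end of its frame, for $V$ matchings, and for its own batch. Its mean delay is therefore $O(\log N)$.

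**Step 3: Bound the delay of the large parts.**

Let $\widetilde F$ and $\widetilde\Psi$ refer to the law of $\mathbf X^{>B}$, and put $\Lambda=2m\lambda$. The arrival rate per round is $m\lambda$. By Theorem 2(a) and Lemma 5, the large parts have mean delay at most $104\,m\,\widetilde\Psi_1(\Lambda)$ slots.

It remains to show that the inflated rate $\Lambda$ does no harm. Let $M$ be the least power of two with $M\ge8g\log(8eg)$.

**Lemma 6.** *Let $Z$ be a sum of $n\ge1$ i.i.d. nonnegative variables with $\mathbb E[Z]\le t/(32g)$. Let $Z_1,\dots,Z_{gM}$ be independent copies of $Z$. Then*

$$
\mathbb P[Z_1+\dots+Z_{gM}>Mt]\le C_g\big(\mathbb P[Z>t]+e^{-n/(8g)}\big),
$$

*where $C_g$ depends only on $g$.*

*Proof.* See Appendix B. $\blacksquare$

Let $t\ge16/\lambda$ be a power of two. Then $n_t\ge\lambda t/8$, so $gMn_t\ge2\Lambda Mt$. Let $P_v$ be the probability that $gMn_t$ independent large parts bring more than $Mt$ packets to port $v$.

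The load of $n_t$ large parts at $v$ has mean at most $\lambda t\,u(B)/4\le t/(32g)$. Markov's inequality gives $P_v\le1/2$. Lemma 6 and $\mathbf X^{>B}\le\mathbf X$ give

$$
\sum_vP_v\le C\big(q(t)+Ne^{-ct}\big).
$$

The events that the individual ports do not overflow are decreasing in the independent matrix entries. By (P4),

$$
e^{-\widetilde F_\Lambda(Mt)}\ge\mathbb P\big[\mathrm{Poisson}(\Lambda Mt)\le2\Lambda Mt\big]\prod_v(1-P_v).
$$

Hence $\widetilde F_\Lambda(Mt)\le C(q(t)+Ne^{-ct})$. We also have $\widetilde F_\Lambda(Mt)\le\Lambda Mt$, so

$$
\widetilde F_\Lambda(Mt)\le C\min\big(t,q(t)\big)+C\min\big(t,Ne^{-ct}\big).
$$

Sum this over powers of two $t\ge16/\lambda$. The first terms contribute at most $C\Xi$, and the second terms contribute $O(\log N)$. The remaining small scales contribute $O(1)$, because $\widetilde F_\Lambda(T)\le\Lambda T$. Thus $\widetilde\Psi_1(\Lambda)=O(\Xi+\log N)$.

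The delay of a coflow is at most the sum of the delays of its two parts. This completes the proof. $\blacksquare$

## VIII. Conclusion and Future Work

For Poisson arrivals of i.i.d. coflows, the overflow sum determines the optimal coflow-level delay up to a load margin and constants independent of $N$ and the law. To this accuracy, tails and correlations matter only through the overflow probabilities, and the EF policy attains the bound without estimating them. The margin is arbitrarily close to 1 for buffered switches and fork–join systems, and arbitrarily close to 2 for input-queued switches.

The main open question is whether the input-queued switch admits a margin close to 1 for every correlated law. Theorem 3 removes the margin only for independent, uniformly integrable flows, and at the cost of an additive $O(\log N)$. Our analysis also does not cover weighted delays, non-Poisson arrivals, or flow sizes that are unknown on arrival.

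## Appendix

### A. Proof of Lemma 5

The argument is that of [11]. Order the events in a simulated slot as follows: the simulated inputs send, the two real matchings are transmitted, and the simulated outputs receive. For a pending packet $z$, define two counts.

- $I(z)$ is the number of pending packets at its input that were sent after $z$ in the simulation.
- $J(z)$ is the number of packets for its output that rank above $z$, have crossed the real switch, and have not yet been received in the simulation.

We claim that after the sending phase of each slot, every pending packet $z$ has not yet been received in the simulation and satisfies $J(z)\ge I(z)$. This holds for a newly sent packet, since then $I(z)=0$.

Suppose the claim holds in some slot and neither matching contains $z$. By stability, each matching contains a packet preferred to $z$ at its input or at its output. In the first case, $I(z)$ decreases by one. In the second case, $J(z)$ increases by one, since the matched packet has not yet been received in the simulation. A matching never increases $I(z)$ or decreases $J(z)$.

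After both matchings, therefore, $J(z)\ge I(z)+2\ge2$. So the simulated output has a packet that ranks above $z$, and it does not receive $z$ in this slot. Its reception lowers $J(z)$ by at most one, and the next sending phase raises $I(z)$ by at most one. The claim thus holds in the next slot.

In particular, no packet is received in the simulation while it is still pending. $\blacksquare$

### B. Proof of Lemma 6

Put $h=t/(2g)$ and $w=\mathbb P[Z>h]$. If every $Z_i$ is at most $t$ and fewer than $M/2$ of them exceed $h$, then their sum is at most $Mt/2+gMh=Mt$. Hence

$$
\mathbb P[Z_1+\dots+Z_{gM}>Mt]\le gM\,\mathbb P[Z>t]+2^{gM}w^{M/2}. \tag{3}
$$

We may assume $w>0$. Put $j=\lceil\log(2/w)\rceil\ge1$, so that $2e^{-j}\le w\le2e^{1-j}$. If $4gj>n/2$, then $w^{M/2}\le w\le2e\cdot e^{-n/(8g)}$, and (3) proves the lemma. Assume from now on that $4gj\le n/2$.

Call a summand of $Z$ *small* if it is at most $h/(2j)$. Since $\mathbb E[Z]\le h/16$, (P4) shows that the small summands total at least $h/2$ with probability at most $(e/8)^j\le e^{-j}$. So, with probability at least $w-e^{-j}\ge e^{-j}$, the other summands total more than $h/2$.

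In that event, some set of at most $j$ summands totals more than $h/2$. Take any $j$ summands that are not small, or all of them if there are fewer than $j$.

Now take $4g$ independent copies of $Z$. With probability at least $e^{-4gj}$, some set of at most $4gj$ of their $4gn$ summands totals more than $4g\cdot h/2=t$.

Choose $n$ of the $4gn$ summands uniformly at random, independently of their values. Their total is distributed as $Z$. Since $4gj\le n/2$, the choice contains any given set of at most $4gj$ summands with probability at least $(8g)^{-4gj}$. Therefore

$$
\mathbb P[Z>t]\ge(8eg)^{-4gj}\ge e^{-jM/2}\ge\Big(\frac{w}{2e}\Big)^{M/2}.
$$

Substituting this into (3) proves the lemma. $\blacksquare$

## References

[1] Q. Liang and E. Modiano, "Coflow scheduling in input-queued switches: Optimal delay scaling and algorithms," *IEEE INFOCOM*, 2017. arXiv:1701.02419.

[2] M. Chowdhury and I. Stoica, "Coflow: A networking abstraction for cluster applications," *ACM HotNets*, 2012.

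[3] M. Chowdhury, Y. Zhong and I. Stoica, "Efficient coflow scheduling with Varys," *ACM SIGCOMM*, 2014.

[4] M. Chowdhury and I. Stoica, "Efficient coflow scheduling without prior knowledge," *ACM SIGCOMM*, 2015.

[5] Z. Qiu, C. Stein and Y. Zhong, "Minimizing the total weighted completion time of coflows in datacenter networks," *ACM SPAA*, 2015.

[6] S. Agarwal et al., "Sincronia: Near-optimal network design for coflows," *ACM SIGCOMM*, 2018.

[7] M. Cherniavskii et al., "Improved approximations for coflow scheduling via iterated rounding and stable matchings," arXiv:2610.16068.

[8] F. Baccelli, A. M. Makowski and A. Shwartz, "The fork-join queue and related systems with synchronization constraints: Stochastic ordering and computable bounds," *Advances in Applied Probability*, vol. 21, 1989.

[9] M. J. Neely, E. Modiano and Y.-S. Cheng, "Logarithmic delay for $N\times N$ packet switches under the crossbar constraint," *IEEE/ACM Transactions on Networking*, vol. 15, 2007.

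[10] T. Ameen and W. Wang, "Approaching optimal scaling of queue size for an input-queued switch," arXiv:2610.37521.

[11] S.-T. Chuang, A. Goel, N. McKeown and B. Prabhakar, "Matching output queueing with a combined input/output-queued switch," *IEEE Journal on Selected Areas in Communications*, vol. 17, 1999.

[12] R. Xie, Z. Scully, R. Righter and I. Grosof, "Optimal scheduling in generalized switch in heavy traffic," arXiv:2609.17735.

[13] M. Dinitz and B. Moseley, "Scheduling for weighted flow and completion times in reconfigurable networks," *IEEE INFOCOM*, 2020. arXiv:2001.07784.

[14] S. Jäger, A. Lindermayr and B. Zondervan, "Nonclairvoyant polytope scheduling via monotone prices," arXiv:2612.44681.

[15] N. Alon, Y. Azar and S. Gutner, "Admission control to minimize rejections and online set cover with repetitions," arXiv:0803.2842.

[16] F. P. Kelly, "Loss networks," *Annals of Applied Probability*, vol. 1, 1991.

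[17] S. Zachary, "A note on insensitivity in stochastic networks," *Journal of Applied Probability*, vol. 44, 2007.

[18] W. A. Horn, "Some simple scheduling algorithms," *Naval Research Logistics Quarterly*, vol. 21, 1974.

[19] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *American Mathematical Monthly*, vol. 69, 1962.

[20] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, 1960.

[21] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Transactions of the American Mathematical Society*, vol. 82, 1956.
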